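# Memory–sample trade-offs for Hessian variance reduction in nonconvex stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much memory does a stochastic second-order method need in order to profit from variance reduction of the Hessian? For smooth sample functions with bounded noise, the Carme method of Shi, Zuo, Liu and Wang lowers the cost of finding a $(\gamma,\gamma)$-second-order stationary point in $\mathbb R^n$ from $\tilde O(\gamma^{-5})$ to $\tilde O(\gamma^{-4})$ evaluations. Chen et al. lower it further to the optimal $\tilde O(\gamma^{-3})$. Both methods store $n\times n$ matrices. We prove that, for small $\gamma$, $n\ge\gamma^{-11}$ and $S$ at most a small constant times $n^2$, every randomized streaming algorithm that keeps $S$ bits between samples needs

$$\Omega\big(\gamma^{-3}\min\{\gamma^{-2},\,n^2/S\}\big)$$

evaluations, even if each evaluation returns a full Hessian. Up to logarithmic factors, the bound is attained from nearly linear memory up to $\gamma^2n^2$ bits, and again at quadratic memory. We extend the lower bound to gradient tolerances $\epsilon$ up to a small multiple of $\sqrt\gamma$ and to equality constraints.

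**Keywords:** Nonconvex stochastic optimization, second-order stationarity, variance reduction, memory lower bounds

**MSC Classification:** 90C26, 90C15, 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x,\xi)],\tag{1}$$

where every sample function has a Lipschitz gradient and a Lipschitz Hessian. The goal is an $(\epsilon,\gamma)$-second-order stationary point (SSP): the gradient has norm at most $\epsilon$, and no eigenvalue of the Hessian is below $-\gamma$.

Take $\epsilon=\gamma$ for the moment. A method may need order $\gamma^{-3}$ negative-curvature steps, and finding one such step from fresh samples costs about $\gamma^{-2}$ evaluations. Shi, Zuo, Liu and Wang [14] avoid paying this price at every step. Their method, Carme, carries a recursive Hessian estimate from one iteration to the next and needs $\tilde O(\gamma^{-4})$ evaluations. It is intended for large-scale problems, yet the estimate is a dense $n\times n$ matrix. One would like to replace it by a sketch, a low-rank approximation or a few Hessian–vector products. This leads to the following question.

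> *How much of the gain from Hessian variance reduction survives when the algorithm cannot store the Hessian?*

We give a lower bound that covers every way of compressing the past. In high dimension, with $\epsilon=\gamma$, none of the gain survives below about $\gamma^2n^2$ bits. From there up to quadratic memory, the product of memory and evaluations must be $\Omega(n^2\gamma^{-3})$.

### 1.1 Related work

**Stochastic second-order optimization**

Fang et al. [8] and Arjevani et al. [2] obtain $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ using gradients or Hessian–vector products. Wu et al., as reported in [5, Section 2], remove the mixed term. Lower bounds with a $\gamma^{-5}$ term appear in [2] and in the work of Wu et al. Their models do not require Lipschitz sample Hessians.

Under that requirement the Hessian can be tracked recursively [17]. Carme does so with the momentum estimator of [7]. It uses $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-3})$ gradients and $\tilde O(\epsilon^{-2}+\gamma^{-4})$ Hessians. Chen et al. [5] then showed that the total complexity with unrestricted memory is $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$. Theirs is the strongest earlier lower bound that we know for this class.

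**Optimization with limited memory**

Memory–sample trade-offs are known for parity learning [12] and linear regression [13]. Following a question of Woodworth and Srebro [16], Marsden et al. [9] proved a memory–query trade-off for nonsmooth convex optimization with a first-order oracle. It was strengthened in [3, 6, 10]. We take from [9] the idea of pairing a sequential task with a matrix that is too large to remember. Our oracle, however, shows a noisy copy of the entire matrix at each call, and our functions must have Lipschitz Hessians.

Several other ingredients have precedents. Hidden chains and their gradual disclosure go back to [11, 4], and negative-curvature chains to [2]. Signs hidden in weakly biased samples appear in [5] and in a construction of Peng et al. described in [18]. Stick-breaking weights are used in [5] to localize noise. The union bound over memory states is standard.

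### 1.2 Contributions

Our main result, Theorem 1, assumes that $\gamma$, $\epsilon/\sqrt\gamma$ and $S/n^2$ are below a small constant and that $n\ge\gamma^{-11}$. It shows that a streaming algorithm with $S$ bits needs

$$\Omega\big((\epsilon+\gamma)^{-2}\,\mathcal T\big)\ \text{ evaluations},\qquad \mathcal T:=\min\Big\{\frac1{\gamma^3},\ \frac{\gamma n^2}{\epsilon^2S}\Big\}.\tag{2}$$

At $\epsilon=\gamma$, this exceeds the unrestricted complexity by a factor of up to $\gamma^{-2}$. If also $n$ is polynomial in $1/\gamma$, then Carme's rate requires $\tilde\Omega(\gamma n^2)$ bits and the optimal rate requires $\tilde\Omega(n^2)$ bits.

Theorem 2 checks that the known upper bounds can be achieved with $\tilde O(n)$ and $\tilde O(n^2)$ bits. At $\epsilon=\gamma$, our bound is therefore tight at both ends of the memory range (Table 1). We do not prove a matching upper bound for $\gamma^2n^2\ll S\ll n^2$.

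| Result | Memory | Evaluations |
|---|---|---|
| [2, 8] | vectors | $\tilde O(\gamma^{-5})$ |
| Carme [14] | dense matrices | $\tilde O(\gamma^{-4})$ |
| Chen et al. [5] | unrestricted | $\tilde\Theta(\gamma^{-3})$ |
| **Theorem 1** | $S\le c_*n^2$ bits | $\Omega(\gamma^{-3}\min\{\gamma^{-2},n^2/S\})$ |
| **Theorems 1 and 2** | from $\tilde O(n)$ to $\gamma^2n^2$ bits | $\tilde\Theta(\gamma^{-5})$ |

Table 1: Complexity of finding a $(\gamma,\gamma)$-SSP. The last two rows concern streaming algorithms, small $\gamma$ and $n\ge\gamma^{-11}$.

### 1.3 Notation and preliminaries

Norms are Euclidean or induced by the Euclidean norm. We write $[p]=\{1,\dots,p\}$ and $e_i$ for a coordinate vector. The letter $C$ denotes absolute constants. Tildes hide powers of $\log(n/(\epsilon\gamma))$.

The following assumptions are those of [14], imposed on all of $\mathbb R^n$. Their six constants are arbitrary fixed positive numbers.

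**Assumption 1** $f(0)-\inf f\le\Delta$.

**Assumption 2** $\|\nabla f(x)\|\le L_f$ *for all $x$.*

**Assumption 3** *Each $F(\cdot,\xi)$ has an $L_g$-Lipschitz gradient and an $L_H$-Lipschitz Hessian.*

**Assumption 4** *Sample gradients and Hessians are unbiased. Their errors have norm at most $\sigma_g$ and $\sigma_h$, respectively, for all $x$ and $\xi$.*

**Definition 1** *A point $x$ is an $(\epsilon,\gamma)$-SSP if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$.*

**Definition 2** *Let $\xi_1,\xi_2,\dots$ be independent samples. An $S$-bit algorithm with batch size $b$ works in rounds, and carries only a state in $\{0,1\}^S$ from one round to the next. In each round it does the following.*

1. *From its state it selects at most $b$ sample indices, which may have been used before.*
2. *It evaluates these samples at adaptively chosen points. One evaluation returns $F$, $\nabla F$ and $\nabla^2F$.*
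3. *It writes a new state, or outputs a point and stops.*

*The algorithm is streaming if round $j$ uses only $\xi_j$ and evaluates it at least once.*

**Remark 1** Computation and memory within a round are unlimited, and all maps need only be measurable. The round number and a random tape are free. The methods of [14] and [5] discard each sample after evaluating it at no more than two points, so they access samples in the streaming manner.

## 2 A hard family of functions

### 2.1 Motivations

Under Assumption 3, changes in the Hessian are cheap to estimate. The hidden information must therefore lie in a part of the Hessian that does not change. We use a bilinear term $\langle v,Bu\rangle$, where $B$ is a random sign matrix observed through noise.

The function reveals a sequence of indices $i$, which we call *keys*. Each key creates negative curvature along a direction built from the column $Be_i$. A gate reveals the next key only at points having constant correlation with that column. An algorithm that has stored $B$ passes the gate at once. Any other algorithm must, for most keys, estimate the column again.

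Two further points shape the construction. First, the gradient tolerance permits points far from the intended path, so negative curvature must persist there. Our gates depend on an angle, which also prevents a long query from amplifying a weak correlation. Second, giving each key its own coordinates would waste dimension and weaken the memory bound. We group the keys into *phases* that reuse the same coordinates, and record completed phases in separate *switch* variables.

### 2.2 Construction

Fix positive integers $q,J,d,d'$ and a radius $R\ge\sqrt q$. Put $T=Jq$ and $p=4qd$. The variable is $x=(w,z)$, with

$$w=(u,v)\in\mathbb R^p\times\mathbb R^p,\qquad z=(z_1,\dots,z_J),\quad z_l\in\mathbb R^{d'}.$$

Divide $[p]$ into $4q$ blocks of size $d$. Let $w_{[i]}\in\mathbb R^{2d}$ be the restriction of $u$ and $v$ to the block containing $i$. A *sign matrix* is a block-diagonal $p\times p$ matrix whose $pd$ entries inside the blocks are $\pm d^{-1/2}$.

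The hidden data are a sign matrix $B$ and, for each phase $l\in[J]$:

- keys $i_{l,1},\dots,i_{l,2q}\in[p]$ lying in distinct blocks;
- a switch index $o_l\in[d']$.

**Scalar functions.** Fix a $C^\infty$ function $\zeta$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\zeta'>0$ on $(0,1)$. Set

$$a=1/20,\qquad \kappa=1-a^2/2,\qquad \eta=a/24.$$

The absolute constants $\delta,\nu\in(0,1)$, $A\ge1$ and $\Lambda\ge1$ are fixed, in this order, by the proof of Lemma 2. Define

$$\beta(t)=t^2\big(1-\zeta(|t|/\delta-1)\big),\qquad \chi(t)=1-\zeta\Big(\frac{a^2\log(t/A)}{48\max\zeta'}\Big).$$

Then $\beta(t)=t^2$ for $|t|\le\delta$, and $0\le\beta(t)\le\min\{t^2,4\delta^2\}$. The cutoff $\chi$ equals $1$ on $[0,A]$, vanishes on some $[A',\infty)$, and satisfies $|t\chi'(t)|\le a^2/48$. Let $U$ be smooth, with $U(t)=t^2/2$ on $[0,A']$, $U'\ge A'$ on $[A',\infty)$, and $U'$ constant on $[2A',\infty)$.

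**Gates.** For $i\in[p]$ put

$$t_i=\langle Be_i,v\rangle,\qquad \rho_i=\frac{t_i}{\sqrt{1+\|w_{[i]}\|^2}},\qquad \Psi_i=\zeta\Big(\frac{|\rho_i|}\eta-1\Big),\qquad \Gamma_i=2t_i^2\,\zeta\Big(\frac{|\rho_i|}\eta-2\Big).$$

A subscript $(l,k)$ stands for $i=i_{l,k}$, and $\Psi_{l,0}:=1$. Define

$$H_l=\sum_{k=1}^{2q}\Big\{\Gamma_{l,k}-\frac\kappa2\Big[u_{l,k}^2-(1-\Psi_{l,k-1})\beta(u_{l,k})\Big]\Big\},\qquad P_l=q\,\zeta\Big(\frac1q\sum_{k=1}^{2q}\Psi_{l,k}-1\Big).$$

While gate $k-1$ is closed, the square bracket vanishes for $|u_{l,k}|\le\delta$. This hides key $k$.

**Switches.** Put

$$r_l=\frac{\langle e_{o_l},z_l\rangle}{\sqrt{q+\|z_l\|^2}},\qquad \theta_l=\zeta(10r_l-3),\qquad \pi_l=\theta_1\cdots\theta_{l-1}(1-\theta_l),$$

$$G_l=\chi\Big(\frac{\|w\|}{\sqrt q}\Big)H_l-\nu P_lr_l,\qquad Z_l=q\Big[\frac\nu{16}\sqrt{1+\|z_l\|^2/q}-\Lambda\,\zeta\Big(r_l-\frac1{10}\Big)\Big].$$

For a $p\times p$ matrix $M$, the hard function is

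$$\Phi_M(w,z)=R^2U\Big(\frac{\|w\|}R\Big)-a\,\chi\Big(\frac{\|w\|}R\Big)\langle v,Mu\rangle+\sum_{l=1}^J(\pi_lG_l+Z_l).\tag{3}$$

Only $M$ will vary from sample to sample. The first lemma bounds the derivatives independently of the dimension.

**Lemma 1** *If $\tau\ge1$ and $\|M\|\le16\tau$, then everywhere*

$$\|\nabla\Phi_M\|\le C(\tau R+\sqrt T),\qquad \|\nabla^2\Phi_M\|\le C\tau,\qquad \|\nabla^3\Phi_M\|\le C(1+\tau/R).$$

*If $\|M\|\le9$, then $\Phi_M(0)\le T$ and $\inf\Phi_M\ge-CT$.*

*Proof.* See Appendix A. □

The second lemma shows that an approximate SSP has every switch turned on.

**Lemma 2** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\|B\|\le8$ and $\|M-B\|\le a/16$. If $\|\nabla\Phi_M(x)\|\le c_0\sqrt q$ and $\nabla^2\Phi_M(x)\succeq-c_0I$, then $r_l\ge1/2$ for every $l$.*

*Proof.* Take $c_0<\min\{\nu/128,\,a^2/8\}$. Suppose the conclusion fails, and let $l$ be the first index with $r_l<1/2$.

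**Step 1: Phase $l$ is the only active phase.** Put $y=z_l/\sqrt q$, $D=\sqrt{1+\|y\|^2}$ and $\mu=\nu/16$. With all other variables fixed, $\Phi_M=q[\mu D+g(r_l)]$ for a smooth scalar function $g$. The vector $h=e_{o_l}-y/D$ has norm at most $2$, and

$$q^{-1/2}\langle\nabla_{z_l}\Phi_M,h\rangle=\mu(r_l-1+D^{-2})+g'(r_l)\,\frac{1-r_l^2-r_lD^{-2}}D.$$

We have $1-r_l^2\ge D^{-2}$ and $r_l<1/2$. If $g'(r_l)\le-\nu$, the right side is therefore at most

$$\mu\Big(D^{-2}-\frac12\Big)-\frac\nu{2D^3}\le-\frac\mu4,$$

as one checks separately for $D\ge2$ and $D\le2$. This contradicts the gradient bound. Hence

$$g'(r_l)>-\nu.\tag{4}$$

The keys of a phase lie in distinct blocks, so $|H_j|\le2\|w\|^2$ and $|G_j|\le(2A'^2+1)q$ for all $j$. Also $\sum_j|\partial\pi_j/\partial r_l|\le20\max\zeta'$ and $|\partial G_l/\partial r_l|\le q$. Thus $g'(r)\le C-\Lambda\zeta'(r-1/10)$, with $C$ independent of $\Lambda$. Choose $\Lambda$ so that $g'\le-\nu$ on $[1/5,1/2]$. Then (4) forces $r_l<1/5$. Consequently $\pi_l=1$ near $x$, and all other $\pi_j$ vanish there.

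**Step 2: Both cutoffs equal one.** Direct differentiation gives $\langle w,\nabla_w\rho_i\rangle=\rho_i/(1+\|w_{[i]}\|^2)$. It follows that

$$\langle w,\nabla_w\Gamma_i\rangle\ge2\Gamma_i,\qquad |\langle w,\nabla_w\Psi_i\rangle|\le2\max\zeta'.$$

Since $\beta(t)$ and $t\beta'(t)$ are bounded, the radial derivatives of $P_l$ and of the terms containing $\beta$ total at most $C_1q$ in absolute value. Here $C_1$ is independent of $A$ and $\Lambda$. Differentiating the two cutoffs contributes at most

$$\frac{a^2}{48}\big(a|\langle v,Mu\rangle|+|H_l|\big)\le\frac{a^2}{16}\|w\|^2.$$

Let $\bar u=(u_{l,k})_k$ and $\bar t=(t_{l,k})_k$, and write $\chi_1=\chi(\|w\|/R)$ and $\chi_2=\chi(\|w\|/\sqrt q)$. For $\|w\|\le A'R$ we obtain

$$\langle w,\nabla_w\Phi_M\rangle\ge Q-\frac{a^2}{16}\|w\|^2-C_1q,$$

$$Q:=\|w\|^2-2a\chi_1\langle v,Mu\rangle+\chi_2\Big(2\sum_k\Gamma_{l,k}-\kappa\|\bar u\|^2\Big).$$

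We claim that $Q\ge a^2\|w\|^2/8-q$. As $Q$ is affine in $(\chi_1,\chi_2)\in[0,1]^2$, it suffices to check the corners. Three of them follow from $\|M\|\le9$, $\Gamma_i\ge0$ and $1-\kappa=a^2/2$.

For the corner $(1,1)$, let $u'$ be $u$ with the key coordinates of phase $l$ set to zero. Then $\langle v,Bu\rangle=\langle\bar u,\bar t\rangle+\langle v,Bu'\rangle$, so

$$2a\langle v,Mu\rangle\le\frac{a^2}4\|\bar u\|^2+4\|\bar t\|^2+\frac12\big(\|u'\|^2+\|v\|^2\big)+\frac{a^2}{16}\|w\|^2.$$

Moreover $\Gamma_i=2t_i^2$ when $|\rho_i|\ge3\eta$, which gives

$$2\sum_k\Gamma_{l,k}\ge4\|\bar t\|^2-36\eta^2(2q+\|w\|^2).$$

Since $36\eta^2=a^2/16$, these two inequalities prove the claim.

For $\|w\|\ge A'R$ both cutoffs vanish, and $\langle w,\nabla_w\Phi_M\rangle\ge A'R\|w\|-C_1q$. In either range, $\|w\|\ge A\sqrt q$ would imply

$$\|\nabla\Phi_M\|\ge\Big(\frac{a^2A}{16}-\frac{C_1+1}A\Big)\sqrt q>\sqrt q,$$

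once $A$ is large. So $\|w\|<A\sqrt q$. Near $x$, both cutoffs equal one and the first term of (3) is $\|w\|^2/2$.

**Step 3: Every gate of phase $l$ is open.** Suppose that $k$ is the first index with $|\rho_{l,k}|<2\eta$, and put $i=i_{l,k}$. Then $\Psi_{l,k-1}=1$, and $\Gamma_i=0$ near $x$.

Consider the direction $h=(e_i,aBe_i)$ in the variable $w$. It lies in the block of $i$, so $\Psi_{l,k-1}$ is constant along it. The only nonquadratic terms that vary along $h$ are $\nu P_lr_l$ and, if $k<2q$, the term containing $(1-\Psi_{l,k})\beta(u_{l,k+1})$. Therefore

$$h^\top\nabla^2\Phi_Mh\le1+a^2-2a^2\langle Be_i,Me_i\rangle-\kappa+C_2(\delta^2+\nu)\le-\frac{a^2}2+\frac{a^3}8+C_2(\delta^2+\nu),$$

where $C_2$ depends only on $a$ and $\zeta$. Choose $\delta$ and $\nu$ so that the right side is at most $-a^2/4$. Since $\|h\|^2<2$, this contradicts the Hessian bound.

Thus $\Psi_{l,k}=1$ for all $k$, and $P_l=q$. But then $g'(r_l)=-\nu-\Lambda\zeta'(r_l-1/10)\le-\nu$, contrary to (4). □

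## 3 Lower bound for unconstrained optimization

We now randomize the hidden data and show that an algorithm with limited memory rarely passes two gates in one round.

### 3.1 Random instance and auxiliary oracle

Throughout Lemmas 3–5, $n$ exceeds an absolute constant, $T\le n^{1/3}$ and $1\le\tau\le n$. Set $d=\lfloor n/(16q)\rfloor$ and $d'=\lfloor n/(2J)\rfloor$, and add unused coordinates to reach dimension $n$. Then

$$p\ge n/8,\qquad d\ge n^{2/3}/32,\qquad pd\ge n^2/(256q).\tag{5}$$

Draw $B$, the key sequence of each phase, and the switch indices uniformly and independently. Given $B$, a sample is a sign matrix $Y$ with independent entries and mean $B/\tau$. Its sample function is $\Phi_M$ with

$$M=\tau Y\,\mathbf 1\{\|Y\|\le16\}.$$

Since (3) is affine in $M$, the objective is $\Phi_{\bar M}$, where $\bar M=\mathbb E[M\mid B]$.

By Lemma 6 in Appendix C, $\Pr(\|B\|>8)\le4qe^{-3d}\le0.01$. Given any $B$ with $\|B\|\le8$, the same lemma gives $\Pr(\|Y\|>16)\le4qe^{-3d}$. As $\|Y\|\le\sqrt d$ always,

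$$\|\bar M-B\|\le4q\tau\sqrt d\,e^{-3d}\le a/16.$$

So Lemma 2 applies to the objective whenever $\|B\|\le8$.

**The auxiliary oracle.** Call the $T$ pairs $(l,k)$ with $k\le q$ *stages*, and order them lexicographically. The oracle keeps a pointer to a stage, initially $(1,1)$. At stage $(l,k)$, the *disclosed data* are all keys and switch indices of earlier phases, together with $i_{l,1},\dots,i_{l,k}$.

Define $\Phi_M^{l,k}$ from (3) as follows:

- replace $\Psi_{l,k}$, $\Gamma_{l,k}$ and $P_l$ by zero;
- delete the summands of $H_l$ after the $k$th;
- replace $\theta_j$ and $\zeta(r_j-1/10)$ by zero for $j\ge l$, which removes all later phases.

This function is determined by $M$, the disclosed data, and the columns of $B$ at the keys that *precede* the current key.

On a query, the oracle first checks whether $|\rho_{l,k}|\ge\eta$. If so, the stage is *passed* and the pointer advances by one. The oracle then answers using the truncated function of the resulting stage. The run *finishes* if it passes the last stage.

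Consider an algorithm with at most $E$ evaluations, and fix its random tape. We count its output as one more query, and halt the auxiliary run if it exceeds the algorithm's budget of queries or rounds.

### 3.2 Complexity analysis

The first step relates the true run to the auxiliary one.

**Lemma 3** *The probability that $\|B\|\le8$ and the true output has $r_J\ge1/2$ is at most*

$$\Pr(\text{the auxiliary run finishes})+C(E+1)T^2/n.$$

*Proof.* For a query $x$, let $I(x)$ consist of all $i$ with $|\rho_i|\ge\eta$ and, if $\|w\|\le A'\sqrt q$, all $i$ with $|u_i|\ge\delta$. When $\|B\|\le8$, the sum of $\rho_i^2$ over any block is at most $64$. Hence $|I(x)|\le Cq$.

Call a query *lucky* if, just before it is made, an undisclosed key lies in $I(x)$ or an undisclosed switch has $r_j\ge1/10$.

Suppose a query is not lucky, and let $(l,k)$ be the pointer after it. Then $|\rho_{l,k'}|<\eta$ for all $k'\ge k$, so these gates and $P_l$ vanish near $x$. For $k'>k$, either the cutoff of $H_l$ vanishes near $x$, or $|u_{l,k'}|<\delta$ and the $k'$th summand vanishes near $x$. Finally, $r_j<1/10$ for $j\ge l$. Thus $\Phi_M=\Phi_M^{l,k}$ near $x$.

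The two runs therefore agree until a lucky query occurs or the auxiliary run finishes. If neither happens, the output has $r_J<1/10$.

The auxiliary history is determined by $B$, the samples and the disclosed data. Conditionally on these, each undisclosed key is uniform on at least $p/2$ indices, and each undisclosed switch index is uniform on $[d']$. At most $100$ values of $o_j$ give $r_j\ge1/10$. So each query is lucky with probability at most

$$2T\cdot\frac{Cq}{p/2}+\frac{100J}{d'}=O(T^2/n).$$

A union bound completes the proof. □

Next we show that one small batch is extremely unlikely to locate a constant fraction of the columns. The exponent is proportional to the number of entries of $B$, which will pay for a union bound over all memory states.

**Lemma 4** *Fix $b\le\eta^2\tau^2/400$ sample indices. For each $i\in[p]$, let a list of at most $n$ points be a function of these samples. Let $\mathcal G$ be the set of $i$ whose list contains a point with $|\rho_i|\ge\eta$. Then*

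$$\Pr(|\mathcal G|\ge p/40)\le\exp(-\eta^2pd/800).$$

*Proof.* Let $\Pr_0$ be the law under which $B$ and the samples are independent uniform sign matrices. Under this law, condition on the samples. The lists are then fixed, and the events $\{i\in\mathcal G\}$ are independent because they concern different columns. By Hoeffding's inequality and (5), each has probability at most $2ne^{-\eta^2d/2}\le e^{-\eta^2d/4}$. Hence

$$\Pr\nolimits_0(|\mathcal G|\ge p/40)\le2^pe^{-\eta^2pd/160}\le e^{-\eta^2pd/200}.$$

The density of the true law with respect to $\Pr_0$ is a product of $bpd$ factors $1\pm1/\tau$, whose signs are independent and uniform under $\Pr_0$. Its second moment is $(1+\tau^{-2})^{bpd}\le e^{\eta^2pd/400}$. The Cauchy–Schwarz inequality gives the result. □

**Lemma 5** *There is an absolute constant $c_1\in(0,1)$ with the following property. Suppose a randomized $S$-bit algorithm uses at most $T/2$ rounds, and*

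$$b\le c_1\tau^2,\qquad S\le c_1n^2/q,\qquad (E+1)T^2\le c_1n.$$

*Then, for some hidden data with $\|B\|\le8$, its output has $r_J\ge1/2$ with probability at most $1/3$.*

*Proof.* Fix the random tape, and number the stages $1,\dots,T$. For $s\ge2$, let $\mathcal E_s$ be the event that the auxiliary run passes stages $s-1$ and $s$ in the same round. We show that $\Pr(\mathcal E_s)\le1/10$.

Let $i^*$ be the key of stage $s$. Condition on the data $\mathcal D$ disclosed at stage $s$, other than $i^*$. These data are independent of $B$ and the samples.

A *record* consists of a round number, a memory state, a pointer position before $s$, and a sign column for each key in $\mathcal D$. By (5), for small $c_1$ and large $n$ the number of records is at most

$$T^2\,2^{S+2Td}\le2^{\eta^2pd/800}.\tag{6}$$

Fix any record $\mathfrak r$. Its round number and state specify a batch of sample indices. For each candidate $i\in[p]$, simulate that round of the auxiliary run, starting from the recorded state and pointer, with three rules:

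- use the recorded columns in place of the true ones;
- use $i$ as the key of stage $s$;
- never advance the pointer beyond $s$, and stop after at most $E+1$ queries.

The truncated function at stage $s$ does not use the column of the current key. So the list of simulated queries depends only on $\mathcal D$, $\mathfrak r$, $i$ and the batch. Lemma 4 applies to these lists; call the resulting set $\mathcal G(\mathfrak r)$. By (6),

$$\Pr\big(|\mathcal G(\mathfrak r)|\ge p/40\text{ for some }\mathfrak r\big)\le(2/e)^{\eta^2pd/800}\le1/20.$$

If stage $s-1$ is ever passed, let $\mathfrak r^*$ be the true record at the start of that round, with the true columns. It is determined by $\mathcal D$, $B$ and the samples, and so is $\mathcal G(\mathfrak r^*)$. Given these, $i^*$ is uniform on at least $p/2$ indices.

On $\mathcal E_s$, the simulation with $\mathfrak r^*$ and $i^*$ reproduces the run up to the query that passes stage $s$. Thus $i^*\in\mathcal G(\mathfrak r^*)$, and

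$$\Pr(\mathcal E_s)\le\frac1{20}+\frac{p/40}{p/2}=\frac1{10}.$$

A run that finishes within $T/2$ rounds realizes at least $T/2$ of the events $\mathcal E_s$. By Markov's inequality, it finishes with probability at most $1/5$. For small $c_1$, the bound in Lemma 3 is then at most $1/4$. Average over the tape and condition on $\|B\|\le8$, which has probability at least $0.99$. Some choice of hidden data then satisfies the claim. □

We can now state the main result. Recall $\mathcal T$ from (2).

**Theorem 1** *There is $c_*>0$, depending only on the constants in Assumptions 1–4, such that the following holds. Let*

$$0<\gamma\le c_*,\qquad 0<\epsilon\le c_*\sqrt\gamma,\qquad n\ge\gamma^{-11},\qquad 1\le S\le c_*n^2.$$

*Suppose a randomized $S$-bit algorithm returns an $(\epsilon,\gamma)$-SSP with probability greater than $1/3$ on every instance in $\mathbb R^n$ satisfying Assumptions 1–4. Then, in the worst case:*

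*(i) If it makes at most $c_*\gamma^6n$ evaluations and has batch size at most $c_*(\epsilon+\gamma)^{-2}$, it uses more than $c_*\mathcal T$ rounds.*

*(ii) If it is streaming and makes at most $c_*\gamma^6n$ evaluations, it uses more than $c_*(\epsilon+\gamma)^{-2}\mathcal T$ samples.*

*(iii) If it is streaming, it makes more than $c_*(\epsilon+\gamma)^{-2}\mathcal T$ evaluations.*

*Proof.* We first scale the hard family into the required class, and then apply Lemma 5.

**Part I: Scaling.** Let $\omega\in(0,1)$ be small in terms of the six problem constants, and let $c_*$ be small in terms of $\omega$ and $c_1$. Set

$$q=\Big\lfloor\min\Big\{\frac{c_1n^2}S,\ \frac{\omega^2(\epsilon+\gamma)^2}{\gamma^4}\Big\}\Big\rfloor,\qquad \alpha=\max\Big\{\frac\gamma\omega,\ \frac\epsilon{\gamma\sqrt q}\Big\},$$

$$R=\frac{\epsilon+\gamma}{\gamma\alpha},\qquad \tau=\frac\omega{\epsilon+\gamma},\qquad J=\Big\lfloor\frac\omega{\gamma\alpha^2q}\Big\rfloor.$$

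For small $c_*$ we have $q\ge1$ and $c_1\tau^2\ge1$. The definition of $q$ gives $\alpha\sqrt q\le(\epsilon+\gamma)/\gamma$. Hence $R\ge\sqrt q$, and $\gamma\alpha^2q\le(\epsilon+\gamma)^2/\gamma\le\omega$, so $J\ge1$. It follows that

$$\frac\omega4\min\{\omega^2,c_1\}\,\mathcal T\ \le\ \frac\omega{2\gamma\alpha^2}\ \le\ T\ \le\ \frac\omega{\gamma\alpha^2}\ \le\ \gamma^{-3}.\tag{7}$$

The standing conditions of Section 3.1 hold because $n\ge\gamma^{-11}$ and $\gamma\le c_*$. Define

$$F(x,\xi)=\frac{\gamma\alpha^2}{c_0}\,\Phi_M(x/\alpha),\qquad \xi=Y.$$

When $\|B\|\le8$, Lemma 1 gives

$$\|\nabla F\|\le C\gamma\alpha(\tau R+\sqrt T)\le C(\omega+\sqrt{\omega\gamma}),\qquad \|\nabla^2F\|\le C\gamma\tau\le C\omega,$$

$$\|\nabla^3F\|\le C\Big(\frac\gamma\alpha+\frac{\gamma\tau}{\alpha R}\Big)\le2C\omega,\qquad f(0)-\inf f\le C\gamma\alpha^2T\le C\omega.$$

The sample space is finite, so the derivatives are unbiased. Their errors are at most twice the displayed bounds. Thus Assumptions 1–4 hold when $\omega$ is small and $\gamma\le\omega$.

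If $x$ is an $(\epsilon,\gamma)$-SSP of $f$, then at $x/\alpha$ we have

$$\|\nabla\Phi_{\bar M}\|\le\frac{c_0\epsilon}{\gamma\alpha}\le c_0\sqrt q,\qquad \nabla^2\Phi_{\bar M}\succeq-c_0I.$$

By Lemma 2, $r_J\ge1/2$ at that point.

**Part II: Complexity.** We have $S\le c_1n^2/q$ by the choice of $q$. If $E\le c_*\gamma^6n$, then (7) gives $(E+1)T^2\le(c_*+\gamma^5)n\le c_1n$. By Lemma 5, a successful algorithm with batch size at most $b=\lfloor c_1\tau^2\rfloor$ needs more than $T/2$ rounds. With (7), this proves (i).

A streaming algorithm with $N$ samples can be run in $\lceil N/b\rceil$ rounds of batch size $b$. Since $\mathcal T\ge c_*^{-3}$, we have $T\ge4$, and so $N>bT/4$. This proves (ii).

Finally, $c_*(\epsilon+\gamma)^{-2}\mathcal T\le c_*\gamma^{-5}\le c_*\gamma^6n$, and a streaming algorithm makes at least as many evaluations as it uses samples. So (iii) follows from (ii). □

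To compare with upper bounds in the same model, we need their storage in bits. The rates below are due to Wu et al. and Chen et al. (see [5]). We add only the finite-precision accounting.

**Theorem 2** *Under Assumptions 1–4, for $\epsilon,\gamma\in(0,1/2)$, a streaming algorithm can find an $(\epsilon,\gamma)$-SSP with probability at least $2/3$ using either*

*(i) $\tilde O(n)$ bits and $\tilde O(\epsilon^{-3}+\gamma^{-5})$ evaluations, or*

*(ii) $\tilde O(n^2)$ bits and $\tilde O(\epsilon^{-3}+\gamma^{-3})$ evaluations.*

*Proof.* See Appendix B. □

Chen et al. [5, Theorem 4.2] prove the following under the same assumptions. For small tolerances and $n$ above a threshold $n_0=\tilde O(\epsilon^{-1}+\gamma^{-4})$, success probability $2/3$ requires $\tilde\Omega(\epsilon^{-3}+\gamma^{-3})$ evaluations, regardless of memory. Combining this with Theorems 1(iii) and 2(i) gives a complete answer for small memory when $\epsilon\le\gamma$.

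**Corollary 1** *Let $\epsilon\le\gamma$ be sufficiently small and $n\ge\max\{\gamma^{-11},n_0\}$. Let $S$ be at least the $\tilde O(n)$ bound of Theorem 2(i) and at most $c_*n^2\min\{1,\gamma^4/\epsilon^2\}$. Then the optimal number of evaluations for $S$-bit streaming algorithms is $\tilde\Theta(\epsilon^{-3}+\gamma^{-5})$.*

**Remark 2** Suppose a streaming method extracts only $\tilde O(n)$ bits from each sample, such as a few rounded gradients or Hessian–vector products. Its entire history over $\gamma^{-5}$ samples fits in $\gamma^2n^2$ bits when $\gamma$ is small and $n\ge\gamma^{-11}$. At $\epsilon=\gamma$, it therefore needs $\Omega(\gamma^{-5})$ evaluations even if it stores everything it extracts.

## 4 Lower bound for equality-constrained optimization

For deterministic constraints $c=0$, an $(\epsilon,\gamma)$-SSP in the sense of [14] has $\|c\|\le\epsilon$ and admits a multiplier with two properties. The gradient of the Lagrangian has norm at most $\epsilon$, and its Hessian is at least $-\gamma I$ on the null space of the constraint Jacobian. Our bound transfers by a direct embedding.

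**Corollary 2** *For every $m\ge1$, Theorem 1 holds for problems in $\mathbb R^{n+m}$ with $m$ known linear equality constraints.*

*Proof.* Minimize $f(x)$ over $(x,y)\in\mathbb R^n\times\mathbb R^m$ subject to $y=0$. The oracle gives no additional information, and the $x$-part of a constrained SSP is an SSP of $f$. □

In this example the constraint gradients are orthonormal and the least-squares multiplier is zero. Fletcher's augmented Lagrangian is $f(x)$ plus a multiple of $\|y\|^2$. So all the assumptions used for Carme-ALM in [14] hold on $\{\|y\|<1\}$. For $n\ge\gamma^{-11}$ polynomial in $1/\gamma$, no streaming method can retain Carme-ALM's $\tilde O(\gamma^{-4})$ guarantee at $\epsilon=\gamma$ without $\tilde\Omega(\gamma n^2)$ bits.

## 5 Conclusion

In high dimension, the savings from Hessian variance reduction require memory quadratic in the dimension. At $\epsilon=\gamma$, the streaming complexity stays at $\tilde\Theta(\gamma^{-5})$ from nearly linear memory up to $\gamma^2n^2$ bits. Beyond that point it can fall no faster than the reciprocal of the memory.

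Three questions remain open. We do not know whether (2) is attained at intermediate memory, or for small memory when $\epsilon\gg\gamma$. We have not optimized the condition $n\ge\gamma^{-11}$. Finally, Theorem 1(i) allows old samples to be selected at the start of a round, but the proof does not cover arbitrary adaptive access to old samples within a round.

## A Proof of Lemma 1

By polarization, it suffices to bound the derivatives $\partial^j$, $j\le3$, along a unit direction $h$.

**The terms $G_l$.** Put $D_i=\sqrt{1+\|w_{[i]}\|^2}$. Since $Be_i$ is a unit vector supported on the block of $i$, we have $\|\nabla^j\rho_i\|\le CD_i^{-j}$. The gates vanish near $\rho_i=0$, so the absolute values cause no loss of smoothness. Hence

$$\|\nabla^j\Psi_i\|\le CD_i^{-j},\qquad \|\nabla^j\Gamma_i\|\le CD_i^{2-j}.$$

The $k$th summand of $H_l$ depends on at most two blocks. Let $h^{(k)}$ be the restriction of $h$ to them, so that $\sum_k\|h^{(k)}\|^2\le2$. The first derivative of this summand is at most $CD_{l,k}\|h^{(k)}\|$, and its second and third derivatives are at most $C\|h^{(k)}\|^2$. On $\{\|w\|\le A'\sqrt q\}$, the function $g=H_l$ therefore satisfies

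$$|g|\le Cq,\qquad |\partial g|\le C\sqrt q,\qquad |\partial^2g|+|\partial^3g|\le C.\tag{8}$$

The same argument gives (8) everywhere for $\sum_k\Psi_{l,k}$, and the chain rule gives it for $P_l$. The $j$th derivatives of $\chi(\|w\|/\sqrt q)$ and $r_l$ are at most $Cq^{-j/2}$. By the product rule, $G_l$ satisfies (8) everywhere.

**The weights $\pi_l$.** We claim that

$$\sum_l|\partial^j\pi_l|\le Cq^{-j/2},\qquad 0\le j\le3.\tag{9}$$

By scaling, take $q=1$. Let $h_l$ be the $z_l$-component of $h$, and put

$$y_l=1-\theta_l+\|h_l\|^2\le2,\qquad \sigma_l=\sum_{k<l}y_k.$$

The function $1-\theta_l$ is nonnegative and has a bounded Hessian, so $\|\nabla\theta_l\|\le C\sqrt{1-\theta_l}$. Consequently $|\partial^j(1-\theta_l)|\le Cy_l$ for $0\le j\le3$.

In a derivative of $\theta_1\cdots\theta_{l-1}$, at most three factors are differentiated. Since $\theta_k\le e^{-(1-\theta_k)}$ and $\sum_k\|h_k\|^2\le1$, the other factors have product at most $e^{4-\sigma_l}$. Thus

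$$|\partial^j\pi_l|\le Cy_l(1+\sigma_l)^3e^{-\sigma_l}.$$

As $\sigma_{l+1}-\sigma_l=y_l\le2$, the sum over $l$ is at most $C\int_0^\infty(1+\sigma)^3e^{-\sigma}d\sigma$. This proves (9). It follows that $\sum_l\pi_lG_l$ satisfies (8).

**The remaining terms.** The $Z_l$ depend on disjoint variables. Their sum has first derivative at most $C\sqrt{Jq}$, and second and third derivatives at most $C$. By scaling, the first two terms of (3) have $j$th derivatives at most $C\tau R^{2-j}$ for $j=1,2,3$. Adding these bounds proves the derivative estimates.

If $\|M\|\le9$, the first two terms of (3) have a nonnegative sum. Also $\sum_l\pi_lG_l\ge-Cq$, $\sum_lZ_l\ge-\Lambda T$ and $\Phi_M(0)=\nu T/16$. □

## B Proof of Theorem 2

The outer iteration and the dyadic estimator follow [5]. The curvature search is Oja's iteration, analyzed through the growth of its norm as in [1].

**Outer iteration.** Suppose that at $x_k$ we have a gradient estimate $g_k$ with error at most $\epsilon/4$. Suppose also that a curvature test either certifies $\nabla^2f(x_k)\succeq-\gamma I$ or returns a unit vector $h$ with $h^\top\nabla^2f(x_k)h\le-\gamma/2$.

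- If $\|g_k\|>3\epsilon/4$, take the step $-\epsilon g_k/(4L_g\|g_k\|)$. It decreases $f$ by at least $3\epsilon^2/(32L_g)$.
- Otherwise, if the test returns $h$, take the step $\pm\gamma h/L_H$ with a random sign. It decreases $f$ by at least $\gamma^3/(12L_H^2)$ in expectation.
- Otherwise stop; $x_k$ is an SSP.

Round each step to a grid of mesh $\mathrm{poly}(\epsilon\gamma/n)$ before drawing its sign. This preserves half of each decrease. For the analysis, stop at the first inaccurate estimate or test. The expected numbers of steps of the two kinds are then $O(\epsilon^{-2})$ and $O(\gamma^{-3})$. Cap their total at a sufficiently large $K=O(\epsilon^{-2}+\gamma^{-3})$.

**Dyadic estimator.** Compute $g_0$ from $\tilde O(\epsilon^{-2})$ samples. For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit cleared. Obtain $g_k$ by adding to $g_{k^-}$ the average of

$$\tilde O\big(1+\epsilon^{-2}\min\{1,\|x_k-x_{k^-}\|^2\}\big)$$

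fresh differences $\nabla F(x_k,\xi)-\nabla F(x_{k^-},\xi)$. Each estimate contains $O(\log K)$ averages. By the matrix Hoeffding inequality [15], all errors are at most $\epsilon/8$ with probability $0.99$.

Write $x_k-x_{k^-}=s+s'$, separating gradient steps from randomly signed steps. Then $\min\{1,\|s+s'\|^2\}\le2\|s\|+2\|s'\|^2$. The intervals $(k^-,k]$ of a given length are disjoint, and the signed steps are martingale differences. Over the intervals of one length, these minima therefore sum to $O(\epsilon^{-1}+\gamma^{-1})$ in expectation. The expected cost is

$$\tilde O\big(K+\epsilon^{-2}(\epsilon^{-1}+\gamma^{-1})\big)=\tilde O(\epsilon^{-3}+\gamma^{-3}).$$

Only the $O(\log K)$ points and estimates with indices $k,k^-,(k^-)^-,\dots$ need to be kept, since $(k+1)^-$ is among them. Rounding errors in the running sums only add. So $O(\log(n/(\epsilon\gamma)))$ bits per entry suffice.

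**Proof of (ii).** Apply the same estimator to Hessians with accuracy $\gamma/4$, and compare the least eigenvalue of the estimate with $-3\gamma/4$. This takes $\tilde O(n^2)$ bits and $\tilde O(K+\gamma^{-2}(\epsilon^{-1}+\gamma^{-1}))$ evaluations in expectation. Markov's inequality turns the expected costs into fixed budgets, with overall success probability at least $2/3$.

**Proof of (i).** It remains to implement the curvature test with $\tilde O(n)$ bits and $\tilde O(\gamma^{-2})$ samples. The test is called $O(\gamma^{-3})$ times in expectation.

Put $W_j=-\nabla^2F(x,\xi_j)/L_g$, so $\|W_j\|\le1$. Let $W=\mathbb EW_j$ have largest eigenvalue $\lambda$, with unit eigenvector $y^*$. Assume first that $\lambda>\gamma/L_g$. Start from a uniform $y_0\in\{\pm1\}^n$ and, for $N\ge4$, iterate

$$y_j=(I+N^{-1/2}W_j)y_{j-1}+\varepsilon_j,\qquad j=1,\dots,N.$$

Here $\varepsilon_j$ is a floating-point rounding error with $\|\varepsilon_j\|\le c\|y_{j-1}\|/(N\sqrt n)$, for a small absolute constant $c$. This takes $O(n\log(nN))$ bits.

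Let $\Pi_j=(I+N^{-1/2}W_N)\cdots(I+N^{-1/2}W_{j+1})$ and $V=(1+\lambda N^{-1/2})^N$. For any fixed $y$,

$$\mathbb E\|(I+N^{-1/2}W_j)y\|^2\le(1+\lambda N^{-1/2})^2(1+1/N)\|y\|^2.\tag{10}$$

Hence $\mathbb E\|\Pi_0^\top y^*\|^2\le3V^2$, while $\mathbb E\,\Pi_0^\top y^*=Vy^*$. Apply the Paley–Zygmund inequality first to $\|\Pi_0^\top y^*\|$ and then to the random signs. This gives $|\langle y^*,\Pi_0y_0\rangle|\ge V/4$ with probability at least $\frac1{12}\cdot\frac3{16}=\frac1{64}$.

By (10) and independence, the rounding contribution $\sum_j\langle\Pi_j^\top y^*,\varepsilon_j\rangle$ has expected absolute value at most $CcV$. For small $c$, we thus have $\|y_N\|\ge V/8$ with probability at least $1/100$.

With $h_j=y_j/\|y_j\|$, we also have

$$\log\frac{\|y_N\|}{\sqrt n}\le N^{-1/2}\sum_{j=1}^Nh_{j-1}^\top W_jh_{j-1}+C.$$

Replacing $W_j$ by $W$ changes the right side by a martingale of bounded variance. Since $\log V\ge\lambda\sqrt N-1$, Chebyshev's inequality shows that, with probability at least $1/200$,

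$$\frac1N\sum_{j=0}^{N-1}\big(\lambda-h_j^\top Wh_j\big)\le\frac{C\log(2n)}{\sqrt N}.$$

The summands are nonnegative. For a suitable $N=O(\gamma^{-2}\log^2(2n))$, an index $j$ chosen uniformly in advance therefore gives $h_j^\top\nabla^2f(x)h_j\le-7\gamma/8$ with probability at least $1/400$.

Repeat the search $O(\log K)$ times. Estimate each candidate's curvature to accuracy $\gamma/8$ from $\tilde O(\gamma^{-2})$ fresh samples, and accept it if the estimate is at most $-3\gamma/4$. If none is accepted, certify $\nabla^2f(x)\succeq-\gamma I$. Whatever the value of $\lambda$, this test is correct with probability at least $1-1/(100K)$. Markov's inequality again gives fixed budgets. □

## C Supporting lemma

**Lemma 6** *Let $W$ be a $d\times d$ matrix with independent centered entries, each confined to an interval of length $2/\sqrt d$. Then $\Pr(\|W\|>8)\le e^{-3d}$.*

*Proof.* This is the standard net argument. The unit sphere has a $1/4$-net of at most $9^d$ points, and $\|W\|\le2\max\langle y,Wy'\rangle$ over pairs from the net. By Hoeffding's inequality, each such form exceeds $4$ with probability at most $e^{-8d}$. Finally, $81^de^{-8d}\le e^{-3d}$. □
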